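# SGD with Large Learning Rates Beyond Linear Separability: Deep Networks & Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large constant stepsizes accelerate Stochastic Gradient Descent (SGD) on the cross-entropy loss when the data are linearly separable. For general data, existing guarantees need a network that grows with the stepsize $\eta$, so that training stays close to its linearization. We remove both requirements. We consider a random deep (leaky) ReLU network whose linear input layer is trained by single-sample SGD. On any dataset without contradictory labels, a network of polynomial size, chosen independently of $\eta$, reaches loss $e^{-\Omega(\eta)}$ for every $\eta$ above a polynomial threshold. The number of iterations is polynomial and does not depend on $\eta$. If a polynomial of fixed degree separates the classes with a margin, the number of mistakes is also independent of the sample size $n$, and the test error is $\tilde{\mathcal O}(1/n)$. The proof shows that large steps make the trained layer perform a random walk, and that the network's memory of its recent mistakes forces this walk to stop.

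**Keywords:** Edge of Stability, Large Stepsizes, SGD, Deep Networks

## 1. Introduction

The classical analysis of the recursion $W_{\tau+1}=W_\tau-\eta g_\tau$ keeps $\eta$ small enough for every step to be locally stable. Neural networks are often trained beyond this range, with a loss that spikes before it falls (Cohen et al., 2021). For classification, such stepsizes can provably help. Wu et al. (2024) showed that a stepsize proportional to the budget $T$ gives gradient descent (GD) an $\tilde{\mathcal O}(T^{-2})$ rate on separable logistic regression. Emmanouilidis et al. (2026b) proved an $\mathcal O(T^{-2})$ rate for SGD, for linear predictors and two-layer networks. They asked how far the mechanism extends to deeper architectures and more general problems.

Their network theorem, like that of Cai et al. (2024), assumes that a linear classifier already fits the data. The assumption drives the proof: every update makes progress along one fixed separating direction, however unstable the step is. The only general substitute has been lazy training, where the direction comes from the tangent kernel at initialization. That requires the network to grow with $\eta$, and hence with $T$. So one question has remained open:

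> *Can large stepsizes accelerate the training of a fixed network on data that require a nonlinear model?*

We show that they can, on every dataset, if the network is deep and wide enough.

**Our contributions.**

1. **Acceleration on arbitrary data.** For a deep network of fixed polynomial size, SGD with any sufficiently large stepsize reaches loss $e^{-\Omega(\eta)}$ in a number of iterations independent of $\eta$ (Theorem 4.1). The choice $\eta=cT$ then gives an exponential rate (Corollary 4.2).

2. **A stabilization mechanism outside the lazy regime.** The gradients at different mistakes are almost orthogonal, even for the same example. We derive a formula for the logits along this trajectory and use it in place of a fixed separating direction (Lemma C.5).

3. **Generalization.** Under a polynomial margin of fixed degree, the number of mistakes is bounded independently of $n$, and the trained network has test error $\tilde{\mathcal O}(1/n)$ (Theorem 5.2 and Corollary 5.3).

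## 2. Problem Setup & Assumptions

The data are $(x_i,y_i)\in\mathbb R^d\times[K]$ for $i\in[n]$, with $K\ge2$. We write $d_0=\min\{d,n\}$. The loss is
$$L(W)=\frac1n\sum_{i=1}^n\ell(f(x_i;W),y_i),\qquad \ell(f,y)=\log\sum_{k=1}^Ke^{f_k}-f_y .$$
With independent uniform indices $i_\tau\in[n]$, the algorithm is
$$W_{\tau+1}=W_\tau-\eta\,\nabla_W\ell(f(x_{i_\tau};W_\tau),y_{i_\tau}).\tag{SGD}$$
An iteration $\tau\ge1$ is a *mistake* if $W_\tau$ misclassifies the sampled example.

**The network.** Fix $\alpha\in[0,1)$ and let $\phi(z)=\sqrt{2/(1+\alpha^2)}\,\max\{z,\alpha z\}$. We take $\phi'(0)$ to be the left derivative. Define
$$\Phi^0(h)=h,\qquad \Phi^l(h)=\phi\big(A_l\Phi^{l-1}(h)\big),\qquad F(h)=B^\top\Phi^D(h),\qquad f(x;W)=F(Wx).$$
The matrices $A_1\in\mathbb R^{N\times m}$ and $A_2,\dots,A_D\in\mathbb R^{N\times N}$ have independent $\mathcal N(0,1/N)$ entries. The matrix $B\in\mathbb R^{N\times K}$ has independent $\mathcal N(0,1/m)$ entries. By homogeneity, $F$ is the function computed by a network with the usual He initialization.

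As in Emmanouilidis et al. (2026b), the first layer $W\in\mathbb R^{m\times d}$ is trained and the others are frozen. The initialization $W_0$ is any fixed matrix with $0<\|W_0x_i\|\le2\sqrt m$ for all $i$. This covers the standard Gaussian scale and all smaller scales.

**Blanket Assumptions.** We assume $\|x_i\|=1$ and $\langle x_i,x_j\rangle\ge\frac12$ for all $i,j$. This is only a normalization. For raw inputs with $\|u\|\le1$, take $x=\frac12(u,\sqrt{1-\|u\|^2},\sqrt3)$, which adds a bias coordinate and shrinks distances by at most a factor of two.

**Assumption 2.1 (No contradictory labels).** There is $\Delta\in(0,1]$ such that $\|x_i-x_j\|\ge\Delta$ whenever $y_i\ne y_j$.

Every dataset that some classifier fits satisfies this assumption.

## 3. Prior State of the Art

The closest result for SGD on networks is the following.

**Theorem 3.1 (Emmanouilidis et al., 2026b).** Let the data be linearly separable with margin $\gamma$. Consider a two-layer network with fixed output weights and a smooth, nearly homogeneous activation whose derivative lies in $[a,1]$ for some $a>1/(1+\gamma)$. For small $c$ and large $T$, SGD with $\eta=cT$ satisfies $L(W_T)=\mathcal O(1/(\delta cT^2))$ with probability at least $1-\delta$.

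Faster rates are known for GD with linear predictors on separable data. Crawshaw and Liu (2026), in two dimensions, and Musat and Boumal (2026), in any dimension, show that any accuracy is reached in a fixed number of steps once $\eta$ is large enough. In the latter result, the threshold on $\eta$ depends on the smallest score gap along a limiting perceptron trajectory.

Two results go beyond linear separability. Wu et al. (2024) treat GD on two-layer ReLU networks when the tangent kernel separates the data, with a width that grows with $\eta$. Nguyen et al. (2026) analyze a two-neuron network on three points. For certain initializations they obtain exponentially small loss after a few large steps, while other trajectories are trapped by dead neurons.

To our knowledge, no earlier result covers a fixed network, general data and unbounded stepsizes together.

## 4. Convergence Guarantees

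Let $C_0$ and $C_*$ be sufficiently large constants depending only on $\alpha$. Given $\delta\in(0,1)$, we require
$$D\ge\Big(\frac{nK}{\Delta\delta}\Big)^{C_*},\qquad m\ge D^{10},\qquad N\ge m^{20}.\tag{1}$$
The exponents are not optimized. Set
$$\lambda=\frac1{4m^4},\qquad M=\Big\lceil\frac{C_0n^3d_0}{\Delta^4}\log\frac{2n}\Delta\Big\rceil,\qquad T_0=1+\Big\lceil2nM+8n\log\frac2\delta\Big\rceil .$$
None of these quantities depends on the stepsize.

**Theorem 4.1.** Let Assumption 2.1 and (1) hold, and fix any $\eta\ge N^2$. With probability at least $1-\delta$ over the frozen layers and the samples, (SGD) satisfies the following.

1. Fewer than $M$ of the iterations $1\le\tau\le e^{\lambda\eta}$ are mistakes.
2. For every $T\in[T_0,e^{\lambda\eta}]$, the iterate $W_T$ classifies every example correctly, with logit margin at least $2\lambda\eta$.
3. For every such $T$,
$$L(W_T)\le e^{-\lambda\eta}.$$

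Thus the unstable phase has a length independent of $\eta$, and it is followed by an exponentially long stable phase. The threshold on $\eta$ is uniform over datasets, because the randomness of the frozen layers rules out near-ties.

**Corollary 4.2.** Let Assumption 2.1 and (1) hold, and let $T\ge T_0$. Each of the following holds with probability at least $1-\delta$.

1. If $\eta=cT$ with $c>0$ and $cT\ge\max\{N^2,\lambda^{-1}\log T\}$, then $L(W_T)\le e^{-c\lambda T}$.
2. If $\varepsilon\in(0,1)$ and $\eta\ge\max\{N^2,\lambda^{-1}\log(T/\varepsilon)\}$, then $L(W_T)\le\varepsilon$.

In particular, a stepsize of order $\log T$ already gives the rate $T^{-2}$.

**Why the dynamics stabilize.** The first step overwhelms the initialization. Each later mistake adds a gradient that is almost orthogonal to all earlier ones, so $W/\eta$ moves like a random walk. Let $\bar x_t$ and $r_t$ be the input and the residual at the $t$-th update. We show that at this update
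$$\frac{D^3}{\eta}f(\bar x_t;W)\approx\sum_{s<t}\kappa(\rho_{st})\,\langle\bar x_s,\bar x_t\rangle\,r_s,\qquad\kappa(\rho)\asymp(1-\rho)^{-3/2}.$$
Here $\rho_{st}$ is, up to a small error, the cosine between the embeddings $W\bar x$ used at updates $s$ and $t$.

The walk has radius about $\sqrt t$, so each step turns the embeddings by a smaller angle than the last. A previous update on the same example therefore has weight of order $(t/(t-s))^{3/2}$, which is typically at least of order $(t/n)^{3/2}$. All updates with other labels together have weight $\tilde{\mathcal O}(t)$ on average. The first quantity eventually dominates, and the mistakes stop.

## 5. Large Stepsizes under a Polynomial Margin

Theorem 4.1 allows arbitrary labels, so its mistake bound must grow with $n$. When the labels have structure, the same algorithm uses it.

**Assumption 5.1 (Polynomial margin).** There are $p\ge1$, $\gamma\in(0,1]$ and a linear map $V:(\mathbb R^d)^{\otimes p}\to\mathbb R^K$ with $\|V\|_F\le1$ such that
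$$(Vx_i^{\otimes p})_{y_i}-(Vx_i^{\otimes p})_k\ge\gamma\qquad\text{for all }i\text{ and all }k\ne y_i.$$

The case $p=1$ is linear separability. With the bias coordinate, the assumption covers all polynomial classifiers of degree at most $p$, including XOR for $p=2$. Since $\|x^{\otimes p}-x'^{\otimes p}\|\le p\|x-x'\|$, it implies Assumption 2.1 with $\Delta=\gamma/p$.

**Theorem 5.2.** Let Assumption 5.1 hold, and let (1) hold with $\Delta=\gamma/p$. Then Theorem 4.1 remains true with $M$ replaced, in item 1 and in $T_0$, by
$$M_\gamma=\big\lceil(2^pd/\gamma)^{Cp}\big\rceil,$$
where $C$ depends only on $\alpha$.

This is an analogue of Novikoff's perceptron theorem for a deep network far from its initialization.

**Corollary 5.3.** Suppose the examples are i.i.d., and that the normalization, the condition on $W_0$ and Assumption 5.1 hold on the support of their distribution. Under the conditions of Theorem 5.2, with probability at least $1-2\delta$, every $W_T$ with $T\in[T_0,e^{\lambda\eta}]$ has test error at most
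$$\frac{2}{n}\Big(M_\gamma\log(n+1)+\log\frac1\delta\Big).$$

## 6. Conclusion

Acceleration by large stepsizes needs neither linearly separable data nor lazy training. In a deep network, the unstable phase itself builds the geometry in which the mistakes stop.

The result has limits. It uses batch size one and trains only a linear input layer. It covers stepsizes above a threshold and times up to $e^{\lambda\eta}$. The polynomial sizes in (1) are far from practical. Minibatches, constant depth and training all layers remain open.

## Appendix A. Proof Roadmap

We compare SGD with a *shadow process* that, after the first step, updates only on mistakes.

1. Lemmas C.1–C.3 describe the hidden layers, uniformly over all inputs.
2. Lemmas C.4 and C.5 describe the random walk and its logits, for all possible sequences of mistakes at once.
3. Lemmas C.6 and D.1 show that a long sequence of mistakes contradicts the formula for the logits.
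4. Lemma C.7 keeps the shadow process away from ties and activation boundaries, so that SGD follows it for an exponentially long time.

## Appendix B. Additional Related Work

**Large stepsizes.** Emmanouilidis et al. (2026a) introduced the stochastic stability analysis behind Theorem 3.1. Gong and Li (2026) and Wen et al. (2026) sharpen the transition time of GD, and Kale et al. (2026) obtain exponential rates with growing stepsizes. All assume linear separability. The perceptron limit is due to Tyurin (2025). Our final comparison of SGD with that limit follows the idea of Musat and Boumal (2026).

**Random deep networks.** Allen-Zhu et al. (2019) fit arbitrary separated data with small stepsizes, and Agarwal et al. (2021) show that depth improves conditioning. Balduzzi et al. (2017) identified the decorrelation of gradients with depth as an obstacle to training; here it drives convergence. Kong and Tao (2020) observed that large steps on rough objectives act like noise.

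**Borrowed tools.** The correlation map comes from Cho and Saul (2009) and Daniely et al. (2016). Decay estimates like those in Lemma C.1 appear for ReLU in Buchanan et al. (2021) and Wang et al. (2021). Lemma C.2 follows the method of Hand and Voroninski (2018) and Cocola (2022). We also use Gaussian conditioning (Bolthausen, 2014), the elliptical potential (Abbasi-Yadkori et al., 2011), the argument of Novikoff (1962), and sample compression (Littlestone and Warmuth, 1986).

## Appendix C. Proofs for Arbitrary Data

### C.1 Notation

Constants $c,C>0$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$. Let $\Lambda=C_1MK/\delta$ with $C_1$ large. The letter $P$ denotes a quantity at most $\Lambda^C$. It may change from line to line, but it never depends on an induction index. Since $\Lambda\le(nK/(\Delta\delta))^C$, we choose $C_*$ last, so that $D\ge P^{10}$ for every $P$ below.

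Write $\hat v=v/\|v\|$ and $\Phi=\Phi^D$. The Jacobians are
$$J^0=I,\qquad J^l(h)=\operatorname{diag}\big(\phi'(A_l\Phi^{l-1}(h))\big)A_lJ^{l-1}(h),\qquad J=J^D .$$
They are invariant under positive scaling of $h$, and $\Phi^l(h)=J^l(h)h$. On a sample $(x,y)$, SGD adds
$$\eta\,J(Wx)^\top B\,\big(e_y-\operatorname{softmax}F(Wx)\big)\,x^\top .$$

Let $\beta=(1-\alpha)^2/(1+\alpha^2)\in(0,1]$ and
$$\psi_1(\cos\theta)=\cos\theta+\frac\beta\pi(\sin\theta-\theta\cos\theta).$$
Let $\psi_l$ be the $l$-fold composition of $\psi_1$, and define $\theta_l$ by $\cos\theta_l=\psi_l(\cos\theta)$. Since $\psi_1'(\cos\theta)=1-\beta\theta/\pi$,
$$\psi_l'(\cos\theta)=\prod_{j<l}(1-\beta\theta_j/\pi).$$
We have $\psi_1(0)\ge0$, $\psi_1(1)=1$ and $\psi_1'(\rho)=1-\frac\beta2+\frac\beta\pi\arcsin\rho$. Hence every $\psi_l$ is a power series with nonnegative coefficients. Define
$$\kappa(\rho)=D^3\psi_D'(\rho)=\sum_{j\ge0}b_j\rho^j .$$

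### C.2 Preparatory Lemmas

**Lemma C.1 (The kernel).** We have $\kappa(\rho)\le C(1-\rho)^{-3/2}$ on $[0,1)$ and $\kappa(\rho)\ge c(1-\rho)^{-3/2}$ on $[0,1-D^{-2}]$. Moreover, $1-\psi_D(0)\ge cD^{-2}$, and $b_j\ge c/j^2$ for odd $j$.

*Proof.* For $\theta\in(0,\pi/2]$ we have $0<\theta_1<\theta$, and Taylor expansion gives $\theta_1=\theta\big(1-\frac{\beta\theta}{3\pi}+O(\theta^2)\big)$. By continuity, on this whole interval
$$c\le\frac1{\theta_1}-\frac1\theta\le C,\qquad\Big|\log\Big(1-\frac{\beta\theta}\pi\Big)-3\log\frac{\theta_1}\theta\Big|\le C\theta^2 .$$
The first estimate gives $\theta_l\asymp\theta/(1+l\theta)$, so $\sum_l\theta_l^2\le C$. Summing the second gives $\psi_D'(\cos\theta)\asymp(1+D\theta)^{-3}$. This proves the first three claims.

For the last, write $\psi_D'=(\psi_{D-1}'\circ\psi_1)\,\psi_1'$. The first factor has nonnegative coefficients and constant term at least $\psi_D'(0)\ge cD^{-3}$. For odd $j$, the $j$-th coefficient of $\arcsin$ is at least $j^{-2}$. ∎

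**Lemma C.2 (Finite width).** Let $\epsilon=m^{-3}$. With probability at least $1-2/m$ over $A_1,\dots,A_D$, the following hold. For all unit $h,h',u$ with $u\perp h$, and with $\rho=\langle h,h'\rangle$:

1. $\|J(h)^\top J(h)-I\|\le\epsilon$.
2. $|\langle\Phi(h),\Phi(h')\rangle-\psi_D(\rho)|\le\epsilon$.
3. $|\langle J(h)u,\Phi(h')\rangle-\psi_D'(\rho)\langle u,h'\rangle|\le\epsilon$.
4. $\|J(h')^\top J(h)u\|\le2D\psi_D'(\rho)+\epsilon$ if $\rho\ge-\frac12$.

In addition:

5. There is a set $\mathcal W$ of at most $e^{ND}$ unit vectors such that $J$ is constant on every ball that meets no hyperplane $w^\perp$ with $w\in\mathcal W$. Each $w\in\mathcal W$ is at distance at least $e^{-ND}$ from each line $\mathbb RW_0x_i$.

*Proof.* **One layer.** For a standard Gaussian vector $a$ and nonzero $g,g'$ at angle $\theta$, integration in their plane gives
$$\mathbb E\big[\phi'(\langle a,g\rangle)\phi'(\langle a,g'\rangle)\,aa^\top\big]=\Big(1-\frac{\beta\theta}\pi\Big)I+\frac\beta\pi\sin\theta\;S.\tag{2}$$
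Here $S$ is the reflection of that plane exchanging $\hat g$ and $\hat g'$, extended by zero on its complement. The basis dual to $\hat g,\hat g'$ has norms $1/\sin\theta$, so
$$\sin\theta\,\|Sv\|\le|\langle v,\hat g\rangle|+|\langle v,\hat g'\rangle|.\tag{3}$$

By Sauer's lemma applied at each layer, $J^{l-1}$ takes at most $(N+1)^{mD}$ values. Condition on $A_1,\dots,A_{l-1}$, and let $\mathcal V$ be the sum of the ranges of two of these values. Then $\dim\mathcal V\le2m$. Let $a_1,\dots,a_N$ be the projections on $\mathcal V$ of the rows of $\sqrt NA_l$, and put $\xi=10mD\log N$.

With probability at least $1-2e^{-\xi}$, two things hold. First, $\max_j\|a_j\|^2\le C\xi$. Second, by the Vapnik–Chervonenkis inequality, every Boolean combination of four halfspaces of $\mathcal V$ has empirical measure within $C\sqrt{\xi/N}$ of its Gaussian measure.

For unit $v\in\mathcal V$, write $\langle a,v\rangle^2=\int_0^\infty\mathbf 1\{\langle a,v\rangle^2>s\}\,ds$ and truncate the integral at $C\xi$. This shows that, for all nonzero $g,g'\in\mathcal V$, the empirical version of (2) on $\mathcal V$ has operator-norm error at most
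$$C\xi^{3/2}N^{-1/2}\le\epsilon_0:=m^{-8}.$$
A union bound over $l$ and $\mathcal V$ costs probability at most $1/m$.

**Propagation.** Taking $g=g'$ gives $\|J^l(h)^\top J^l(h)-I\|\le2D\epsilon_0$, which proves item 1. Since $\psi_1$ is 1-Lipschitz, the cosine between $\Phi^l(h)$ and $\Phi^l(h')$ is within $CD\epsilon_0$ of $\psi_l(\rho)$. This proves item 2. It also shows that their angle is within $\epsilon_1=C\sqrt{D\epsilon_0}$ of $\theta_l$, where $\cos\theta_0=\rho$.

Put $u_l=J^l(h)u$, so that $|\langle u_l,\Phi^l(h)\rangle|\le2D\epsilon_0$. Let $X_l=\langle u_l,\Phi^l(h')\rangle$. Since $S\Phi^l(h')$ is parallel to $\Phi^l(h)$, (2) gives
$$X_{l+1}=(1-\beta\theta_l/\pi)X_l+O(\epsilon_1).$$
Hence $X_l=\psi_l'(\rho)\langle u,h'\rangle+O(D\epsilon_1)$.

For unit $v$, let $Y_l=\langle u_l,J^l(h')v\rangle$. By (2) and (3),
$$|Y_{l+1}|\le(1-\beta\theta_l/\pi)|Y_l|+\psi_l'(\rho)/\pi+O(D\epsilon_1).$$
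If $\rho\ge-\frac12$, then $\theta_l\le2\pi/3$, so $\psi_l'(\rho)/\pi\le\psi_{l+1}'(\rho)$. Therefore $|Y_D|\le(D+1)\psi_D'(\rho)+O(D^2\epsilon_1)$. Since $CD^2\epsilon_1\le\epsilon$, items 3 and 4 follow.

**Hyperplanes.** Fix a neuron and an arbitrary activation pattern for the earlier layers. Its preactivation is then a linear function $\langle A_1^\top v,h\rangle$, with $v$ independent of $A_1$. Let $\mathcal W$ consist of the normalized nonzero vectors $A_1^\top v$. There are at most $ND2^{ND}\le e^{ND}$ of them.

On a ball avoiding their hyperplanes, each of these functions has constant sign. So the activation pattern is constant there, by induction over the layers. Each $w$ is uniform on the sphere, so it lies within $e^{-ND}$ of a fixed line with probability at most $e^{-2ND}$. A union bound proves item 5. ∎

From now on, the hidden layers are fixed and satisfy Lemma C.2.

**Lemma C.3 (Features avoid subspaces).** Let $\mathcal S\subset\mathbb R^N$ be a subspace with $\dim\mathcal S<m^2$. There are at most $\dim\mathcal S$ unit vectors, called the *centers* of $\mathcal S$, with the following property. Every unit $h$ with $\operatorname{dist}(\Phi(h),\mathcal S)<m^{-2}$ satisfies $|\langle h,v\rangle|\ge1-1/D$ for some center $v$.

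*Proof.* Suppose that $h_1,\dots,h_k$, with $k=\dim\mathcal S+1$, satisfy the distance bound and have pairwise $|\langle h_a,h_b\rangle|<1-1/D$. Take an even $j\in[3D\log m,4D\log m]$.

The matrix $(\langle h_a,h_b\rangle^j)$ has off-diagonal entries at most $m^{-3}$, so it is at least $\frac12I$. The coefficient of $\rho^j$ in $\psi_D$ is at least $c(jD)^{-3}\ge8/m$, and all other powers contribute positive semidefinite matrices. By item 2 of Lemma C.2, the Gram matrix of the $\Phi(h_a)$ is at least $(3/m)I$.

On the other hand, some combination of the $\Phi(h_a)$ with a unit coefficient vector is orthogonal to $\mathcal S$. Its squared norm is at most $km^{-4}\le m^{-2}$, a contradiction.

So a greedy selection from a fixed countable dense subset of the sphere finds at most $\dim\mathcal S$ such points. They are the centers. ∎

### C.3 The Random Walk

A *plan* is a sequence of examples $(\bar x_t,\bar y_t)_{0\le t\le M}$ together with labels $k_t\ne\bar y_t$ for $t\ge1$. There are at most $(nK)^{M+1}$ plans. Each defines a process
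$$U_0=W_0/\eta,\qquad q_t=U_t\bar x_t,\qquad J_t=J(q_t),\qquad\Xi_t=J_t^\top B,\qquad U_{t+1}=U_t+\Xi_tr_t\bar x_t^\top,$$
where
$$r_0=e_{\bar y_0}-\operatorname{softmax}(\eta F(q_0)),\qquad r_t=e_{\bar y_t}-e_{k_t}\quad(t\ge1).$$
If $q_t=0$ we set $J_t=0$; this never happens on the events used below.

Let $G_{st}=\langle\bar x_s,\bar x_t\rangle\in[\frac12,1]$. For $t\ge1$, define the *ideal embedding* $z_t\in\mathbb R^{M+1}$ by
$$z_t(s)=\|r_s\|\,G_{st}\,\mathbf 1\{s<t\},\qquad 0\le s\le M.$$
Put $\rho_{st}=\langle\hat z_s,\hat z_t\rangle$ for $s,t\ge1$, and $\rho_{0t}=0$.

For $w>0$, let $\Sigma_t(w)=wI+\sum_{1\le u\le t}\bar x_u\bar x_u^\top$. The identity $\det\Sigma_{t-1}/\det\Sigma_t=1-\bar x_t^\top\Sigma_t^{-1}\bar x_t$ gives
$$\sum_{t=1}^H\bar x_t^\top\Sigma_t(w)^{-1}\bar x_t\le d_0\log(1+H/w).\tag{4}$$

**Lemma C.4 (Geometry of the walk).** For $1\le s<t$ we have $\|z_t\|^2\asymp t$, $\rho_{st}\ge0$ and $1-\rho_{st}\ge c(t-s)/t$. If $\bar x_s=\bar x_t$, then also $1-\rho_{st}\le C(t-s)/t$. Finally, let $H\le M$ and $E=d_0\Delta^{-4}\log(1+H)$. For $a\in\{\frac32,2\}$,
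$$\sum_{1\le s<t\le H,\ \bar y_s\ne\bar y_t}(1-\rho_{st})^{-a}\le CH^2E^{a-1}.\tag{5}$$

*Proof.* The first two claims are immediate. The bounds on $1-\rho_{st}$ follow from
$$(1-\rho_{st}^2)\|z_t\|^2=\min_{\nu\in\mathbb R}\sum_{u<s}\|r_u\|^2\langle\bar x_u,\bar x_t-\nu\bar x_s\rangle^2+\sum_{s\le u<t}2G_{ut}^2.\tag{6}$$

The minimizer $\nu$ is a weighted average of the ratios $G_{ut}/G_{us}$, so $\nu\in[\frac12,2]$. Suppose $\bar y_s\ne\bar y_t$ and let $v=\bar x_t-\nu\bar x_s$. Then
$$\Delta^2/2\le1-G_{st}^2\le\|v\|^2\le9 .$$
Write $\Sigma_t=\Sigma_t(1)$ and $\omega_t=\bar x_t^\top\Sigma_t^{-1}\bar x_t$. By (6),
$$v^\top\Sigma_tv\le\sum_{1\le u<s}\langle\bar x_u,v\rangle^2+9(t-s+2)\le Ct(1-\rho_{st}).$$
Since $\Sigma_t\succeq\Sigma_s$, we also have $v^\top\Sigma_t^{-1}v\le9\max\{\omega_s,\omega_t\}$. The product of these two quadratic forms is at least $\|v\|^4$. Therefore
$$H(1-\rho_{st})\ge c\Big(t-s+\frac{\Delta^4}{\max\{\omega_s,\omega_t\}}\Big).$$
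Charge each pair to the index with the larger $\omega$, and sum over the gap $t-s$. The left side of (5) is then at most $CH^a\sum_t(\omega_t/\Delta^4)^{a-1}$. Now apply (4), with Cauchy–Schwarz when $a=\frac32$. ∎

For a fixed plan, define three subspaces of $\mathbb R^N$:
$$\mathcal T_t=\sum_{s<t}J_s(q_s^\perp),\qquad\mathcal H_t=\sum_{s<t}\operatorname{range}J_s,\qquad\mathcal S_t=\mathcal H_t+\operatorname{span}\{\Phi(U_sx_i):s<t,\ i\in[n]\}.$$
The space $\mathcal T_t$ has codimension at most $t$ in $\mathcal H_t$, and $\dim\mathcal S_t<m^2$.

Let $\Pi_t$ be the orthogonal projection on $\mathcal H_t$, and let $\mathcal G_t=\sigma(\Xi_0,\dots,\Xi_{t-1})$. Since $F(q_0)=\Xi_0^\top q_0$, the matrix $U_t$ is $\mathcal G_t$-measurable. So are the three subspaces with index $t+1$.

At each step we observe a projection of $B$ chosen from the earlier observations. By induction, given $\mathcal G_t$, the matrix $\Pi_tB$ is known, and $(I-\Pi_t)B$ has independent $\mathcal N(0,(I-\Pi_t)/m)$ columns.

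**Lemma C.5 (Logits along the walk).** There is an event $\mathcal E$ of probability at least $1-1/m$ on which, for every plan with $\|r_0\|\ge1/\Lambda$ and every $t\le M$:

- **(a)** The Gram matrix of $\hat q_0$ and all columns of $\Xi_0,\dots,\Xi_t$ is within $1/D$ of the identity in operator norm.
- **(b)** $\big\|D^3F(q_t)-\sum_{s<t}\kappa(\rho_{st})G_{st}r_s\big\|\le1$.
- **(c)** $\|(I-\Pi_t)J_tv\|\ge c\|v\|/D$ for all $v$.
- **(d)** $\operatorname{dist}(\Phi(q_t),\mathcal S_t)\ge m^{-2}/(4\Lambda)$ if $t\ge1$.

*Proof.* **The event.** Let $\zeta_{t,k}=(\Pi_{t+1}-\Pi_t)Be_k$. Let $\mathcal E$ be the event that for all plans, all $t\le M$ and all $k\ne k'$:

- (G1) $\|\zeta_{t,k}\|\le2$ and $\operatorname{dist}(\zeta_{t,k},\mathcal T_{t+1})\le D^{-4}$.
- (G2) $|\langle J_t^\top\zeta_{t,k},v\rangle|\le D^{-4}\|v\|$ whenever $v$ is $q_0$, $q_t$, a column of some $\Xi_s$ with $s<t$, or a center of $\mathcal S_{t+1}$.
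- (G3) $|\langle J_t^\top\zeta_{t,k},J_t^\top\zeta_{t,k'}\rangle|\le D^{-4}$ and $\big|\|J_t^\top\zeta_{t,k}\|^2-\frac1m\|(I-\Pi_t)J_t\|_F^2\big|\le D^{-4}$.

Given $\mathcal G_t$, the $\zeta_{t,k}$ are independent isotropic Gaussians with variance $1/m$, in a space of dimension at most $m$. The distance in (G1) is the norm of a projection of rank at most $t+1$. All vectors $v$ in (G2) are $\mathcal G_t$-measurable.

By Gaussian and Bernstein tail bounds, each requirement fails with probability at most $2\exp(-cmD^{-8})\le2\exp(-cm^{1/5})$. There are at most $(nK)^{M+1}m^3$ requirements, so $\mathbb P(\mathcal E^c)\le1/m$.

We now work on $\mathcal E$ and argue by induction. Assume (a) for $t-1$, which is vacuous when $t=0$.

**Step 1: the embeddings are separated.** For $1\le s\le t$,
$$q_s=W_0\bar x_s/\eta+\sum_{u<s}z_s(u)\,\Xi_u\hat r_u .$$
The first term has norm at most $D^{-2}$, while $\|z_s\|\ge1/(2\Lambda)$. By (a), $\|q_s\|=(1+O(1/D))\|z_s\|$, and
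$$\langle\hat q_s,\hat q_u\rangle=\rho_{su}+O(1/D)\qquad(0\le s<u\le t).$$
By Lemma C.4, these cosines lie in $[-C/D,\,1-c/M]$. On this interval $|\kappa|\le P$ and $|\kappa'|\le P$. This follows from Lemma C.1 and the convexity bound $|\kappa'(\rho)|\le2\kappa\big(\frac{1+|\rho|}2\big)/(1-|\rho|)$.

Items 3 and 4 of Lemma C.2 now give, for distinct $s,u\le t$ and unit $v\perp q_s$,
$$\|J_u^\top J_sv\|\le PD^{-2},\qquad|\langle J_sv,\Phi(\hat q_u)\rangle|\le PD^{-3}.\tag{7}$$
In particular, the map $(v_s)_{s\le t}\mapsto\sum_sJ_sv_s$, restricted to $v_s\perp q_s$, is an isometry up to a factor $1\pm PD^{-2}$.

**Step 2: the known part of $B$.** Fix $k$. We have $\Pi_tBe_k=\sum_{s<t}\zeta_{s,k}$. By (G1) and Step 1,
$$\Pi_tBe_k=\sum_{s<t}J_sv_s+O(PD^{-4}),\qquad v_s\perp q_s,\quad\|v_s\|\le P.\tag{8}$$
Multiply (8) by $J_s^\top$ for $s<t$, and then by $J_t^\top$. With (7) and item 1 of Lemma C.2, this gives
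$$\Xi_se_k=v_s+O(PD^{-2})\quad(s<t),\qquad\Xi_te_k=J_t^\top\zeta_{t,k}+O(PD^{-2}).\tag{9}$$

**Step 3: proof of (a).** By Step 1, $J_t^\top$ has norm at most $PD^{-2}$ on $\mathcal T_t$. Since $\mathcal T_t$ has codimension at most $M$ in $\mathcal H_t$,
$$\|\Pi_tJ_t\|_F^2\le mPD^{-4}+4M.$$
Hence $\frac1m\|(I-\Pi_t)J_t\|_F^2=1+O(PD^{-4})$. By (G2), (G3) and (9), every Gram entry involving $\Xi_t$ is within $PD^{-2}$ of its target. This bound is the same for all $t$, and the matrix has at most $P$ rows. So (a) holds for $t$.

**Step 4: proof of (b).** We have
$$F_k(q_t)=\langle\Phi(q_t),\Pi_tBe_k\rangle+\langle q_t,J_t^\top\zeta_{t,k}\rangle.$$
By (8), (G2) and item 3 of Lemma C.2,
$$D^3F_k(q_t)=\sum_{s<t}\kappa(\langle\hat q_s,\hat q_t\rangle)\,\langle v_s,q_t\rangle+O(P/D).$$
By (9) and (a), $\langle v_s,q_t\rangle=G_{st}r_s(k)+O(P/D)$. By Step 1, $\kappa(\langle\hat q_s,\hat q_t\rangle)=\kappa(\rho_{st})+O(P/D)$. The total error is $O(P/D)$, which proves (b).

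**Step 5: proof of (c).** Split the domain of each $J_s$ into $q_s^\perp$ and $\mathbb Rq_s$, and consider the Gram matrix of $[J_0,\dots,J_t]$. Its block on the spaces $q_s^\perp$ is at least $\frac12I$. By item 2 of Lemma C.2 and the bound $|\psi_D'|\le PD^{-3}$ from Step 1, its block on the lines is
$$(1-\psi_D(0))I+\psi_D(0)\mathbf 1\mathbf 1^\top+O(PD^{-3}).$$
The mixed block has norm at most $PD^{-3}$, by (7) and item 1 of Lemma C.2. By Lemma C.1, the whole matrix is at least $cD^{-2}I$. This implies (c).

**Step 6: proof of (d).** Let $g=\Xi_{t-1}\hat r_{t-1}$, so $\|g\|\le2$. By (a),
$$\langle g,\hat q_t\rangle=\hat z_t(t-1)+O(1/D)\ge c/\sqrt M.$$
By (G2) and (9) at index $t-1$, every center $v$ of $\mathcal S_t$ has $|\langle g,v\rangle|\le PD^{-2}$. Hence $\|\hat q_t\pm v\|>\sqrt{2/D}$, that is, $|\langle\hat q_t,v\rangle|<1-1/D$. Lemma C.3 and the bound $\|q_t\|\ge1/(4\Lambda)$ give (d). ∎

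### C.4 The Shadow Process

The shadow process uses the same indices $i_\tau$ as SGD and builds a plan as it runs. At iteration $0$ it takes $(\bar x_0,\bar y_0)=(x_{i_0},y_{i_0})$ and moves to $U_1=W_1/\eta$.

Suppose it is at $U_t$ at a later iteration $\tau$. Let $k$ be the class with the largest logit in $F(U_tx_{i_\tau})$, with ties broken by index. If $k=y_{i_\tau}$, the process stays at $U_t$. Otherwise it sets $(\bar x_t,\bar y_t,k_t)=(x_{i_\tau},y_{i_\tau},k)$ and moves to $U_{t+1}$. We stop it after $M$ mistakes.

Let $\mathcal E'=\mathcal E\cap\{\|r_0\|\ge1/\Lambda\}$, where $r_0$ refers to the example $i_0$. At a mistake, $\langle r_t,F(q_t)\rangle\le0$. On $\mathcal E'$, Lemma C.5(b) and the bound $\kappa(0)\le C$ then give
$$\sum_{1\le s<t}\langle r_s,r_t\rangle\,G_{st}\,\kappa(\rho_{st})\le C.\tag{10}$$
For $s,t\ge1$, we have $\langle r_s,r_t\rangle\ge1$ if $\bar y_s=\bar y_t$, and $\langle r_s,r_t\rangle\ge-2$ in all cases.

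**Lemma C.6 (Mistake bound).** On $\mathcal E'$, the shadow process makes fewer than $M$ mistakes.

*Proof.* Otherwise (10) holds for all $1\le t\le M$. The interval $(M/2,M]$ contains at least $M/(8n)$ disjoint blocks of $2n$ consecutive indices. Each block contains at least $n$ pairs that use the same example. By Lemmas C.1 and C.4, each such pair has $\kappa(\rho_{st})\ge c(M/n)^{3/2}$.

Sum (10) over $t$, and drop the other pairs with equal labels, which are nonnegative. Applying (5) with $H=M$ and $a=\frac32$ gives
$$cM(M/n)^{3/2}\le CM+CM^2\sqrt E .$$
Thus $M\le Cn^3d_0\Delta^{-4}\log(1+M)$, which is false when $C_0$ is large. ∎

Set $\mu=m^{-4}=4\lambda$ and $R=e^{-5ND}$.

**Lemma C.7 (No near-ties).** On $\mathcal E'$, outside an event of probability at most $2/m$, the following hold for every visited state $U_t$ with $t\ge1$ and every $i\in[n]$.

1. Any two coordinates of $F(U_tx_i)$ differ by at least $\mu$.
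2. $J$ is constant on the ball of radius $R$ around $U_tx_i$.

*Proof.* **Item 1.** Fix $t\le M$ and the first $t$ entries $\varpi$ of a plan. Let $E_\varpi$ be the event that the shadow process begins with $\varpi$. Condition on $\mathcal G_t$, on the projection of $B$ onto $\mathcal S_t$, and on the sample indices. This determines $U_t$. It also determines all logits $F(U_sx_j)$ with $s<t$, and hence $E_\varpi$. The part of $B$ orthogonal to $\mathcal S_t$ keeps its Gaussian law.

A difference of two logits at $U_tx_i$ is therefore conditionally Gaussian, with standard deviation
$$\sqrt{2/m}\,\operatorname{dist}(\Phi(U_tx_i),\mathcal S_t).$$
This distance is determined by the conditioning. On $\mathcal E'\cap E_\varpi$ it is at least $m^{-2}/(4\Lambda)$, by Lemma C.5(d) applied to a plan that continues $\varpi$ with example $i$.

So the probability that $\mathcal E'\cap E_\varpi$ holds and this difference is smaller than $\mu$ in absolute value is at most $4\Lambda m^{-3/2}\,\mathbb P(E_\varpi)$. For fixed $t$, the events $E_\varpi$ are disjoint. Summing over $\varpi$, $t$, $i$ and pairs of classes gives at most $Pm^{-3/2}\le1/m$.

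**Item 2.** Fix a plan, $t$, $i$ and $w\in\mathcal W$.

For $t\ge2$, condition on $\mathcal G_{t-1}$. Whenever Lemma C.5(c) holds at $t-1$, which is a $\mathcal G_{t-1}$-measurable event, $\langle w,U_tx_i\rangle$ is Gaussian with standard deviation at least $c/(D\sqrt m)$.

For $t=1$, condition on $F(q_0)$, which fixes $r_0$. If $\|r_0\|\ge1/\Lambda$, the standard deviation is at least
$$\frac{\operatorname{dist}(J_0w,\mathbb RJ_0q_0)}{2\Lambda\sqrt m}\ge\frac{e^{-ND}}{4\Lambda\sqrt m},$$
by items 1 and 5 of Lemma C.2.

Both lower bounds exceed $e^{-2ND}$. So on these events, $|\langle w,U_tx_i\rangle|\le R$ has probability at most $e^{-3ND}$. There are at most $e^{2ND}$ choices of the plan, $t$, $i$ and $w$. A union bound completes the proof. ∎

### C.5 Proof of Theorem 4.1

> **Proof Roadmap.** We collect the good events, show that the shadow process fits the data by time $T_0$, and then show that SGD stays within distance $R$ of it after rescaling.

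**Good events.** Let $Z$ be the difference between the correct logit and one other logit at iteration $0$. It is a centered Gaussian with variance at most $16$, and $\|r_0\|\ge1/(1+e^Z)$. By Markov's inequality,
$$\mathbb P(\|r_0\|<1/\Lambda)\le e^8/(\Lambda-1).$$
Markov's inequality also gives $\|B\|_F\le N/2$ with probability at least $1-1/m$. In that case $\|J(h)^\top B\|\le N$ for all $h\ne0$, and $F$ is $N$-Lipschitz.

These events and those of Lemmas C.2, C.5 and C.7 fail with total probability at most $6/m+e^8/(\Lambda-1)\le\delta/2$.

**Entrance.** Condition on the network. While the shadow process misclassifies some example, each iteration is a mistake with conditional probability at least $1/n$. So the probability that it misclassifies an example at time $T_0$, having made fewer than $M$ mistakes, is at most
$$\mathbb P\big(\operatorname{Bin}(T_0-1,1/n)<M\big)\le e^{-(T_0-1)/(8n)}\le\delta/2 .$$
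By Lemmas C.6 and C.7, with probability at least $1-\delta$ all the good events hold, and from time $T_0$ on the shadow process is constant and has margin at least $\mu$ on every example.

**Tracking.** Let $\tilde U_\tau$ be the shadow state at iteration $\tau$. We claim that for $1\le\tau\le e^{\lambda\eta}$,
$$\|W_\tau/\eta-\tilde U_\tau\|\le2NK(\tau-1)e^{-2\lambda\eta}\le R.\tag{11}$$
The second inequality holds because $\lambda\eta\ge6ND$. The first holds at $\tau=1$.

Suppose (11) holds at $\tau$. By Lemma C.7, $J(W_\tau x_i)=J(\tilde U_\tau x_i)$ for all $i$. Since $2NR\le\mu/2$, the logits $F(W_\tau x_i)$ are ordered as those of the shadow state, with gaps at least $\eta\mu/2=2\lambda\eta$. Their softmax is therefore within $2Ke^{-2\lambda\eta}$ of the basis vector of the predicted class. So the rescaled SGD update and the shadow update differ by at most $2NKe^{-2\lambda\eta}$. This proves (11) at $\tau+1$.

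The two processes thus make the same mistakes, which gives item 1. For $T\ge T_0$, all margins are at least $2\lambda\eta$, which gives item 2. Finally, $L(W_T)\le Ke^{-2\lambda\eta}\le e^{-\lambda\eta}$. ∎

### C.6 Proof of Corollary 4.2

In both cases $\eta\ge N^2$ and $T_0\le T\le e^{\lambda\eta}$. Apply item 3 of Theorem 4.1. ∎

## Appendix D. Proofs under a Polynomial Margin

### D.1 Preparatory Lemma

Let $\Gamma=2^pd/\gamma$.

**Lemma D.1.** Let Assumption 5.1 hold. If a plan satisfies (10) for all $1\le t\le H$, where $H\le M$, then $H\le\Gamma^{Cp}$.

*Proof.* Let $Q=\lceil\Gamma^{C_2}\rceil$ with $C_2$ large. We may assume $H\ge2Q$. After reducing $H$ by a factor of at most two, we may write $H=Qw$ for an integer $w\ge2$.

**Step 1: a window in which the inputs can be decoded.** Write $\Sigma_t=\Sigma_t(w)$. By (4), there is $t_0\in\{w,2w,\dots,(Q-1)w\}$ such that the window $\mathcal I=(t_0,t_0+w]$ satisfies
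$$\sum_{t\in\mathcal I}\bar x_t^\top\Sigma_t^{-1}\bar x_t\le\frac{d\log(1+Q)}{Q-1}.$$
Define the linear map
$$Xz=\frac1{\sqrt2}\,\Sigma_{t_0}^{-1}\sum_{1\le u\le t_0}z(u)\,\bar x_u .$$
Then $\|X\|\le w^{-1/2}$. For $t\in\mathcal I$ we have $Xz_t=\bar x_t-w\Sigma_{t_0}^{-1}\bar x_t$, so $\|Xz_t\|\le1$.

Let $\epsilon_t=\|\bar x_t-Xz_t\|$. Since $\Sigma_t\preceq2\Sigma_{t_0}$ on $\mathcal I$, we have $\epsilon_t^2\le2w\,\bar x_t^\top\Sigma_t^{-1}\bar x_t$. By Cauchy–Schwarz,
$$\sum_{t\in\mathcal I}\epsilon_t\le Cw\sqrt d\,Q^{-1/4}.\tag{12}$$

**Step 2: progress along a witness.** Let $j\in\{p,p+1\}$ be odd, and put $a=j-p+1\in\{1,2\}$ and $H'=t_0+w$. Define
$$Y_i=\sum_{t=1}^{H'}r_t\otimes\bar x_t\otimes\hat z_t^{\otimes i},\qquad i\ge0 .$$
Let $v$ be the indicator vector of $\mathcal I$ divided by $\sqrt w$. Consider the linear functional given by
$$\Theta(r\otimes x\otimes z^{\otimes j})=\big\langle r,V\big(x\otimes(Xz)^{\otimes(p-1)}\big)\big\rangle\,\langle v,z\rangle^a .$$
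Its norm is at most $w^{-(p-1)/2}$.

For $t\le t_0$ we have $\langle v,z_t\rangle=0$. For $t\in\mathcal I$ we have $\langle v,z_t\rangle\asymp(t-t_0-1)/\sqrt w$ and $\|z_t\|^2\asymp t_0$. Assumption 5.1 gives
$$\Theta(Y_j)\ge\sum_{t\in\mathcal I}\frac{\langle v,z_t\rangle^a}{\|z_t\|^j}\big(\gamma-\sqrt2\,p\,\epsilon_t\big)\ge\frac{w^{a/2}}{t_0^{j/2}}\Big(c^p\gamma w-C^p\sum_{t\in\mathcal I}\epsilon_t\Big).$$
By (12), the last bracket is at least $c^p\gamma w/2$ when $C_2$ is large. Hence
$$\|Y_j\|\ge\tfrac12c^p\gamma w\,(w/t_0)^{j/2}\ge\Gamma^{-Cp}H.\tag{13}$$

**Step 3: splitting the kernel.** Let $j_*=\lceil\sqrt H\rceil\ge j$. Write $\kappa=\kappa_{\rm lo}+\kappa_{\rm hi}$, where $\kappa_{\rm lo}$ contains the powers up to $j_*$. By Lemma C.1,
$$\kappa_{\rm lo}(1)\le4\kappa(1-1/j_*)\le Cj_*^{3/2},$$
and for $\rho\in[0,1)$,
$$0\le\kappa_{\rm hi}(\rho)\le\rho^{j_*/2}\kappa(\sqrt\rho)\le Cj_*^{-1/2}(1-\rho)^{-2}.$$

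Summing (10) over $t\le H'$ gives
$$\sum_{1\le s\ne t\le H'}\langle r_s,r_t\rangle\,G_{st}\,\kappa(\rho_{st})\le CH.$$
The contribution of $\kappa_{\rm lo}$ to the left side is
$$\sum_{i\le j_*}b_i\big(\|Y_i\|^2-2H'\big)\ge b_j\|Y_j\|^2-CHj_*^{3/2}.$$
In the contribution of $\kappa_{\rm hi}$, pairs with equal labels are nonnegative. By (5) with exponent $2$, the other pairs contribute at least $-Cj_*^{-1/2}H^2E$. Here $E\le\Gamma^4\log(1+H)$, since $\Delta=\gamma/p$.

Combining these bounds with (13) and $b_j\ge c/j^2$,
$$\Gamma^{-Cp}H^2\le C\,\Gamma^4H^{7/4}\log(1+H).$$
Hence $H\le\Gamma^{Cp}$ for a larger $C$. ∎

### D.2 Proof of Theorem 5.2

If $M_\gamma\ge M$, there is nothing to prove. Otherwise, take the constant in $M_\gamma$ larger than that of Lemma D.1. On $\mathcal E'$ every mistake satisfies (10), so the shadow process makes fewer than $M_\gamma$ mistakes. The proof in Section C.5 now applies with $M_\gamma$ in the entrance step. ∎

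### D.3 Proof of Corollary 5.3

We may assume $M_\gamma\le n/2$, since otherwise the bound is trivial. Condition on the network, which is independent of the data. For a matrix $U$, let $\operatorname{err}(U)$ be the probability that a fresh example has logit margin below $\mu$ under $U$.

The final shadow state is a function of the ordered list of examples on which it was updated. Fix a list of at most $M_\gamma$ indices, and let $U$ be the resulting matrix. At least $n/2$ examples are outside the list, and they are independent of $U$. So the probability that $\operatorname{err}(U)>\varepsilon$ while all of them have margin at least $\mu$ is at most $e^{-\varepsilon n/2}$.

There are at most $(n+1)^{M_\gamma}$ lists. Take $\varepsilon$ to be the bound in the corollary. With probability at least $1-\delta$, every such $U$ with training margin at least $\mu$ has $\operatorname{err}(U)\le\varepsilon$.

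On the event in the proof of Theorem 5.2, the final shadow state is such a matrix $U$. By (11) and the bound $2NR<\mu$, the iterate $W_T$ correctly classifies every unit input that has margin at least $\mu$ under $U$. Its test error is therefore at most $\varepsilon$. ∎
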